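# Exact thermodynamics of the Voronoi model of confluent tissues in infinite dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Voronoi model of a confluent tissue, each cell pays a quadratic penalty when its volume and surface miss their targets. Since the tessellation looked intractable in large dimension, a mean field theory of its rigidity transition was built on a substitute, in which volumes and surfaces are replaced by random polynomials.

Here we solve the Voronoi model itself, rigorously and at leading order, when first the number of cells and then the dimension $d$ go to infinity. We measure volumes in units of their mean and surfaces in units of the surface of a ball of unit volume. We prove that a population of cells of volume $v$ and surface $s\ge\sqrt2\,v$, both of order one, reduces phase space by a factor $(2v^2/s^2)^d$ per cell. We then obtain the free energy for every volume modulus, every target shape $s_0$ and every temperature of the form $T/d$.

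For $T\le1$ the average shape index is locked at $\sqrt2$ up to $s_0=\sqrt2(1+T)$ and grows continuously beyond this line. For $T>1$ the transition is of first order. At zero temperature the entropy per cell of near-solutions in the liquid phase is $-d\ln(s_0^2/2)$. At this order it is largest at the rigidity transition and has no Gardner singularity.

## I. Introduction

The cells of a confluent tissue fill space, so their packing fraction is fixed and their shape takes over as the control parameter. Vertex and Voronoi models describe this by giving each cell a target volume and a target surface [2–4]. Simulations find two regimes. When the target surface is large, the cells can reach it and the tissue is a liquid. When it is small, they cannot, and the observed shape index stays close to a plateau.

For particles, the mean field theory of glasses and jamming comes from the limit of infinite dimension [5]. Urbani [1] pointed out that the Voronoi model has such a limit too, and sketched it in an appendix. He did not pursue it, because the Voronoi construction is strongly non-linear. Indeed the energy is not a sum over pairs, and a typical cell depends on exponentially many neighbors. He studied instead a continuous constraint satisfaction problem (CCSP) with random Gaussian equality constraints. It has a satisfiable (SAT) liquid phase, an unsatisfiable (UNSAT) solid phase, and a Gardner transition inside the liquid. How much of this holds for an actual tessellation was left open.

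In this work we compute the entropy and the free energy of the Voronoi model in infinite dimensions. We use no replicas and make no assumption on the structure of the configurations.

The mechanism is the following. If a cell has a large surface for its volume, then a small displacement of its center causes a large displacement of its barycenter. The barycenters have only the volume of the box available, so the centers are confined to an exponentially small part of it. The resulting bound on the entropy is attained by tissues made of columnar cells.

Sec. II defines the model, states the results and discusses earlier work. Sec. III contains the solution, first in the liquid phase and then in the solid one. Three auxiliary proofs are in the appendices.

## II. The Voronoi model in large dimension

### A. The model and its scaling

Let $\mathbb T$ be the $d$-dimensional cubic torus of volume $N$. The degrees of freedom are $N$ centers $x_1,\dots,x_N\in\mathbb T$, which we identify with a periodic set $X\subset\mathbb R^d$. The cell $K_i$ consists of the points that are at least as close to $x_i$ as to any other point of $X$. It has volume $V_i$ and surface $S_i$, and $\sum_iV_i=N$.

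Let $\omega_d$ be the volume of the unit ball. A ball of unit volume has surface $\Omega_d=d\,\omega_d^{1/d}\ge2\sqrt d$, and
$$\gamma_d:=\Omega_d^2/d\longrightarrow2\pi e .$$
We call $s_i=S_i/\Omega_d$ the shape index. When $V_i$ is of order one, it agrees with the usual dimensionless index, normalized by that of the ball, up to a factor $1+O(1/d)$. The isoperimetric inequality reads $s_i\ge V_i^{1-1/d}$.

The Hamiltonian is the standard one, Eq. (1) of [1]:
$$H=\sum_{i=1}^Nh(V_i,s_i),\qquad h(v,s)=\frac k2(v-1)^2+\frac12(s-s_0)^2,\tag{1}$$
with $k\ge0$ and $s_0>0$. We write $\mathbb P$ and $\mathbb E$ for the ideal gas, in which the centers are independent and uniform. Each cell has $d$ degrees of freedom, so the natural temperature is $T/d$. The excess free energy per cell is
$$f_{N,d}=-\frac{T}{Nd}\ln\mathbb E\,e^{-dH/T}.$$
We write $\operatorname{Lim}a_{N,d}=a$ when $\limsup_{d\to\infty}\limsup_{N\to\infty}|a_{N,d}-a|=0$.

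### B. The entropy and the free energy

Define
$$\sigma(v,s)=\ln\frac{s^2}{2v^2},\qquad \mathcal C=\{(v,s):v>0,\ s\ge\sqrt2\,v\}.$$
Let $\nu_N=N^{-1}\sum_i\delta_{(V_i,s_i)}$, and let $\operatorname{dist}$ be the bounded Lipschitz distance between probability measures.

For a facet $F$ of $K_i$, let $|F|$ be its area and $\ell_F$ the distance between the two centers that it separates. With $\bar\ell_i=\sum_F|F|\ell_F/S_i$, the spread of these distances is measured by
$$J_i=\frac{\bar\ell_i}{S_i}\sum_F\frac{|F|}{\ell_F}=1+\sum_F\frac{|F|}{S_i}\,\frac{(\ell_F-\bar\ell_i)^2}{\ell_F\,\bar\ell_i}.$$

**Theorem 1 (entropy).** *Let $\nu$ be a probability measure with compact support in $\mathcal C$ and $\int v\,\mathrm d\nu=1$. Then*
$$\lim_{\epsilon\to0}\limsup_{d\to\infty}\limsup_{N\to\infty}\left|\frac1{Nd}\ln\mathbb P\big(\operatorname{dist}(\nu_N,\nu)\le\epsilon\big)+\int\sigma\,\mathrm d\nu\right|=0 .$$
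*Moreover, fix $\eta\in(0,1)$, then take $\epsilon$ small and $d$ large. Given $\operatorname{dist}(\nu_N,\nu)\le\epsilon$, the probability that more than $\eta N$ cells have $J_i>1+\eta$ tends to zero as $N\to\infty$.*

**Theorem 2 (free energy).** *For all $k\ge0$, $s_0>0$ and $T>0$,*
$$\operatorname{Lim}f_{N,d}=f:=\max_{P\in\mathbb R}\ \inf_{(v,s)\in\mathcal C}\big[h(v,s)+T\sigma(v,s)+P(v-1)\big].\tag{2}$$

The multiplier $P$ plays the role of a pressure. By convex duality in the variable $v$, an equivalent formula is
$$f=\inf_\nu\int(h+T\sigma)\,\mathrm d\nu,\tag{3}$$
where $\nu$ runs over the finitely supported probability measures on $\mathcal C$ with mean volume one.

Let $\bar s$ denote the $\operatorname{Lim}$ of the Gibbs average of $N^{-1}\sum_is_i$.

**Corollary 3 (phase diagram).** *There is a threshold $s_c(T,k)\in[\sqrt2,\sqrt2(1+T)]$ with the following properties.*

*(a) $f=\frac12(s_0-\sqrt2)^2$ if and only if $s_0\le s_c$. For $s_0<s_c$ one has $\bar s=\sqrt2$.*

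*(b) For $s_0>\sqrt2(1+T)$,*
$$\bar s=\frac{s_0+\sqrt{s_0^2-8T}}2,\qquad f=\frac12(\bar s-s_0)^2+T\ln\frac{\bar s^2}2 .$$

*(c) If $T\le1$, then $s_c=\sqrt2(1+T)$. If $T>1$, then $s_c<\sqrt2(1+T)$. In the latter case, at $s_0=s_c$ and for the optimal $P$, the infimum in (2) is attained both at $(1,\sqrt2)$ and at a point with $s>\sqrt2\,v$.*

The transition is thus continuous for $T\le1$ and of first order for $T>1$. The tricritical point $T=1$, $s_0=2\sqrt2$ does not depend on $k$.

**Corollary 4 (zero temperature).** *One has $\operatorname{Lim}\inf_XH/N=\frac12\max(\sqrt2-s_0,0)^2$. If $k>0$ and $s_0\ge\sqrt2$, then*
$$\lim_{\epsilon\to0}\limsup_{d\to\infty}\limsup_{N\to\infty}\left|\frac1{Nd}\ln\mathbb P(H\le\epsilon N)+\ln\frac{s_0^2}2\right|=0 .$$

Throughout, SAT means that the ground state energy per cell vanishes in this limit.

### C. Related work

The CCSP of [1] has been studied through its dynamics [6], its algorithmic threshold [7] and the topology of its solutions [8]. These works do not involve a tessellation.

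In fixed dimension, Gibbs measures with Voronoi interactions were constructed in [9]. Large deviations of point processes are governed by an entropy minimization over all stationary processes [10], which is not explicit. In high dimension, the typical cell of the ideal gas is well understood [11–13]. Theorem 1 concerns configurations that are exponentially unlikely for that gas.

The constant $\sqrt2$ is not a contribution of this paper. Novaga and Song [14] proved that the least surface of a convex lattice tile is asymptotically $\sqrt2$ times that of the ball. Their lower bound combines Gaussian smoothing with the multi-bubble theorem of Milman and Neeman [15]. We need this bound for cells that are not congruent, and Appendix C obtains it by the same method.

The Jacobian computation in Lemma 6 adapts Klartag's use of the logarithmic Laplace transform [16, 17]. Part (b) of that lemma rests on theorems of Paouris [18] and of Klartag and Lehec [19]. Controlling a geometric structure by a random sample goes back to Clarkson and Shor [20], and counting configurations through a small subset goes back to Kleitman and Winston [21].

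To our knowledge, the following are new:

- an upper bound on the probability of large surfaces, valid for all configurations and with the exact exponent (Proposition 8);
- a family of tissues that attains it (Proposition 11);
- the resulting entropy, free energy and phase diagram.

## III. Solution of the model

### A. The cavity approach

We insert one center $x$ into a locally finite background $Y\subset\mathbb R^d$. The function
$$U_x(y)=\max_{z\in Y}\frac{|y-x|^2-|y-z|^2}2=\psi(y)-x\cdot y+\frac{|x|^2}2,\qquad \psi(y)=\max_{z\in Y}\Big(z\cdot y-\frac{|z|^2}2\Big),$$
is convex in $y$. Put $K(x,Y;a)=\{U_x\le a\}$. For $a=0$ this is the Voronoi cell of $x$. By the Brunn–Minkowski inequality, $|K(x,Y;a)|$ is log-concave in $a$.

**Lemma 5.** *Let $x\notin Y$, and suppose that $K(x,Y;0)$ is bounded, with volume $V$ and surface $S$. Put $\beta=V^{-1}\sum_F|F|/\ell_F$. Then*
$$\sum_F|F|\ell_F=2dV,\qquad \beta\ge\frac{S^2}{2dV^2},\qquad |K(x,Y;-a)|\le Ve^{-\beta a}\quad(a\ge0).$$

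*Proof.* At level $a$, the hyperplane that carries $F$ lies at distance $\ell_F/2+a/\ell_F$ from $x$. Cutting the cell into cones with apex $x$ gives the identity. The Cauchy–Schwarz inequality then gives $S^2\le2dV\cdot\beta V$. Finally, the derivative of the volume at $a=0$ is $\sum_F|F|/\ell_F=\beta V$, and log-concavity gives the last bound. ∎

A large surface therefore forces the volume to decay quickly with the level. The next lemma shows that few positions $x$ allow this. From now on
$$q=d^{3/4},\qquad b=d^{2/3}.$$

**Lemma 6.** *Let $Y$ be nonempty and have the periods of $\mathbb T$. Let $A$ be either $\mathbb R^d$ or a convex body, and let $\beta>0$ and $0<\epsilon\le1$. Let $G$ be the set of $x\in\mathbb R^d$ such that*
$$|K(x,Y;0)\cap A|\ge e^{-q},\qquad |K(x,Y;-a)|\le e^{\,q-(1+2\epsilon)\beta a}\ \text{ for all }a\ge0.\tag{4}$$

*(a) If $A=\mathbb R^d$, then $G$ occupies a fraction at most $(2\pi e/\beta)^de^{o(d)}$ of $\mathbb T$. The error term depends only on $d$ and $\epsilon$.*

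*(b) If $|A|\le e^q$, $\epsilon=1$ and $\beta=2/3$, then $|G|\le d^{-d/10}$ for all large $d$.*

*Proof.* Let $\mu_x=Z_x^{-1}e^{-\beta U_x}\mathbf 1_A$ be a probability density, and let $m(x)$ be its barycenter. Then $m$ is the gradient of the smooth and strictly convex function
$$x\mapsto\beta^{-1}\ln\int_Ae^{\beta(x\cdot y-\psi(y))}\,\mathrm dy .$$
Hence $m$ is injective, and its Jacobian matrix is $\beta\operatorname{Cov}(\mu_x)$.

Let $x\in G$. Then $Z_x\ge e^{-q}$, and integration over the level sets gives
$$\int_{U_x\le0}e^{-(1+\epsilon)\beta U_x}\le e^q\Big(1+\frac{1+\epsilon}\epsilon\Big)\le\frac{3e^q}\epsilon .$$
The integral of the same function over $A\cap\{U_x>0\}$ is at most $Z_x$. Therefore
$$\int\mu_x^{1+\epsilon}\le Z_x^{-\epsilon}+\frac{3e^q}\epsilon Z_x^{-1-\epsilon}\le e^{\epsilon\hat q},\qquad \hat q:=\frac{3q+\ln(4/\epsilon)}\epsilon.\tag{5}$$
By Jensen's inequality, the entropy of $\mu_x$ is at least $-\hat q$. Gaussians maximize entropy at fixed covariance, so $\det\operatorname{Cov}(\mu_x)\ge(2\pi e)^{-d}e^{-2\hat q}$. For every Borel set $G'\subset G$, a change of variables now gives
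$$|G'|\le(2\pi e/\beta)^d\,e^{2\hat q}\,|m(G')|.\tag{6}$$

In case (a), $m$ commutes with translations by periods. It therefore induces an injective map of $\mathbb T$ into itself, and (6) proves the claim.

In case (b), place the origin at the barycenter of $A$. Write $\|\cdot\|_p$ for the norms with respect to the uniform probability measure on $A$. Let $Z_p(A)$ be the convex body with support function $\xi\mapsto\|\xi\cdot y\|_p$. For $2\le p\le d$, Paouris [18, Theorem 6.2] proved that
$$|Z_p(A)|^{1/d}\le C\sqrt{p/d}\,(\det\operatorname{Cov}A)^{1/2d}.$$
Klartag and Lehec [19] proved that $(\det\operatorname{Cov}A)^{1/2d}\le C|A|^{1/d}$. Both constants are universal.

Take $p=q+\hat q\le5q$ and $\varrho=|A|\mu_x$. By (5), $\int\varrho\,\mu_x\le e^p$. Jensen's inequality gives $\int\varrho^{1/(p-1)}\mu_x\le e^{p/(p-1)}$, that is, $\|\varrho\|_{p/(p-1)}\le e$. Hölder's inequality then gives $\xi\cdot m(x)\le e\|\xi\cdot y\|_p$ for all $\xi$. Hence $m(G)\subset eZ_p(A)$, and (6) yields $|G|\le(C'd^{-1/8})^d\le d^{-d/10}$. ∎

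### B. A simple case: the ideal gas

We recall the properties of the Poisson–Voronoi cell that we need (see [11–13]).

**Lemma 7.** *Let $Q$ be the cell of the origin, inserted into a Poisson process of intensity $\rho$ in $\mathbb R^n$. Let $S(Q)$ be its surface and $r=(\rho\omega_n)^{-1/n}$. As $n\to\infty$,*
$$\rho|Q|\to1,\qquad \rho\,r\,S(Q)/n\to\sqrt2$$
*in probability. Moreover, $B(0,r/3)\subset Q\subset B(0,5r)$ with probability tending to one.*

*Proof.* The variable $\rho|Q|$ has mean one, and its variance tends to zero [11].

Let $\zeta$ be the distance between two independent uniform points of the unit sphere. It is bounded and tends to $\sqrt2$ in probability. The Mecke formula, followed by polar coordinates around the point on the facet, gives
$$\mathbb E\sum_F|F|\varphi(\ell_F)=\frac n{\rho r}\int_0^\infty e^{-\tau}\tau^{1-1/n}\,\mathbb E\big[\zeta\,\varphi(r\tau^{1/n}\zeta)\big]\,\mathrm d\tau .$$
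For $\varphi(\ell)=|1-\ell/(\sqrt2r)|$, the integral tends to zero. Since $\sum_F|F|\ell_F=2n|Q|$, the second limit follows.

The first inclusion fails with probability at most $(2/3)^n$. If it holds and the second fails, then $Q\setminus B(0,2r)$ contains a ball of radius $r/6$. Since $\rho\,\mathbb E|Q\setminus B(0,2r)|=e^{-2^n}$, this has probability at most $6^ne^{-2^n}$. ∎

The ideal gas thus sits at $(v,s)=(1,\sqrt2)$. There $S^2/(2dV^2)\to2\pi e$, which is exactly the value of $\beta$ at which the fraction in Lemma 6(a) starts to be small.

### C. The SAT/liquid phase

#### 1. The entropic cost of a large surface

Let $\beta_i$ be the quantity of Lemma 5 for the cell $K_i$. Then
$$\beta_i=\gamma_d\,J_i\,e^{\sigma(V_i,s_i)},\qquad J_i\ge1.$$
Fix $\Lambda>0$ and define the truncated cost
$$c_i=\min\{\Lambda,\ \ln_+(\beta_i/\gamma_d)\}\ \mathbf 1\{s_i\ge d^{-1/2}\}.$$

**Proposition 8.** *For every $\Lambda>0$,*
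$$\operatorname{Lim}\frac1{Nd}\ln\mathbb E\exp\Big(d\sum_ic_i\Big)=0 .$$

Lemmas 5 and 6 give this cost for one center when all the others are held fixed. Such conditional probabilities cannot simply be multiplied. We will show that a small fraction of the centers already confines almost all the others.

Fix $\theta\in(0,1/10)$. Call the index $i$ *crowded* if another center lies within distance one of $x_i$. For a set $B$ of indices, let $X_B$ be the corresponding periodic set and put $\hat K_i(a)=K(x_i,X_B;a)$. For $z\in X\setminus\{x_i\}$, define the half-space
$$D_{i,z}=\{y:|y-x_i|^2>|y-z|^2-2b\}.$$
Let $n_i(y)$ be the number of these half-spaces that contain $y$.

**Lemma 9.** *Let $d\ge d_0(\theta)$ and $N\ge N_0(d,\theta)$. Every configuration of distinct centers admits a nonempty set $B$, made of the crowded indices and at most $4\theta N$ others, such that for all $i\notin B$*
$$|\hat K_i(0)|\le\theta^{-2},\qquad\int_{\hat K_i(-b)}n_i\,\mathbf 1\{n_i>d\}\le e^{-q}.\tag{7}$$
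*Furthermore, for $i\notin B$, the set $\hat K_i(0)$ does not meet $D_{i,z}$ when $z$ is a periodic image of $x_i$.*

The proof is by random sampling and is given in Appendix A. We also need to know that small caps cannot remove much of a convex body.

**Lemma 10.** *Let $K$ be a convex body, let $D_j$ be finitely many half-spaces, and put $\kappa_j=|K\cap D_j|/|K|$. For $0<t\le1$,*
$$\Big|K\setminus\bigcup_jD_j\Big|\ge(1+t)^{-d}\,|K|\,\Big(1-e\sum_j\kappa_j^{1+t}\Big).$$

*Proof.* Place the origin at the barycenter of $K$, and let $K'=K/(1+t)\subset K$. Write $D_j=\{\xi\cdot y>\tau\}$, and let $\varphi(a)$ be the fraction of $K$ on which $\xi\cdot y>a$. This function is log-concave, and $\varphi(0)\ge1/e$ by Grünbaum's inequality. Hence
$$\frac{|K'\cap D_j|}{|K'|}=\varphi((1+t)\tau)\le\frac{\varphi(\tau)^{1+t}}{\varphi(0)^t}\le e\,\kappa_j^{1+t}.$$
A union bound inside $K'$ concludes the proof. ∎

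*Proof of Proposition 8.* Fix $\epsilon,\theta\in(0,1/10)$. We take $d$ large in terms of $\Lambda,\epsilon,\theta$, and then $N$ large.

*Step 1: two families of small sets.* For $c\in(0,\Lambda]$, let $G_c(Y)\subset\mathbb T$ be the set of Lemma 6(a) with
$$\beta=\frac{1-2\epsilon}{1+2\epsilon}\,\gamma_de^c .$$
Let $G_0(Y)=\mathbb T$. Since $\gamma_d\to2\pi e$,
$$|G_c(Y)|\le Ne^{-d(c-5\epsilon)}.\tag{8}$$

Next, suppose that $z\notin Y$ and $|K(z,Y;0)|\le\theta^{-2}$. Let $\Gamma(Y,z)$ be the projection on $\mathbb T$ of
$$\{x\notin Y:\ |K(x,Y;0)|\le\theta^{-2},\ \ |K(x,Y;0)\cap K(z,Y;0)|\ge e^{-q}\}.$$
For all other $z$, let $\Gamma(Y,z)$ be empty. By the isoperimetric inequality, a cell of volume $V\le\theta^{-2}$ has $S^2/(2dV^2)\ge\gamma_dV^{-2/d}/2\ge2$. By Lemma 5, we can thus apply Lemma 6(b) with $A=K(z,Y;0)$. This gives
$$|\Gamma(Y,z)|\le d^{-d/10}.\tag{9}$$
Given $B$, call $i\notin B$ a *twin* if $x_i\in\Gamma(X_B,x_j)$ for some $j\notin B\cup\{i\}$.

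*Step 2: each center is either confined or a twin.* Take $B$ from Lemma 9 and let $i\notin B$. We claim that, unless $i$ is a twin,
$$x_i\in G_c(X_B)\quad\text{for all }c\in(0,c_i].\tag{10}$$

Fix such a $c$ and put $\beta_*=\gamma_de^c\le\beta_i$. Since $i$ is not crowded and $c_i>0$, Lemma 5 gives $2dV_i\ge S_i\ge2$. Hence
$$1/d\le V_i\le|\hat K_i(0)|\le\theta^{-2}.$$
Let $K=\hat K_i(-b)$.

Suppose first that $|K|\le e^{-(1-\epsilon)\beta_*b}$. Then $|K|\le|\hat K_i(0)|\,e^{-(1-2\epsilon)\beta_*b}$. Log-concavity gives $|\hat K_i(-a)|\le\theta^{-2}e^{-(1-2\epsilon)\beta_*a}$ for $a\ge b$. For $a\le b$ we have $|\hat K_i(-a)|\le\theta^{-2}\le e^{q-\beta_*b}$. Thus (4) holds, and $x_i\in G_c(X_B)$.

Suppose now that $|K|>e^{-(1-\epsilon)\beta_*b}$, so that $|K|\ge e^{-q/2}$. Put $\kappa_z=|K\cap D_{i,z}|/|K|$. By (7), $\sum_z\kappa_z\le d+1$. Removing all the $D_{i,z}$ from $K$ leaves $K(x_i,X\setminus\{x_i\};-b)$, whose volume is at most $\theta^{-2}e^{-\beta_*b}$ by Lemma 5.

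If every $\kappa_z$ were at most $e^{-q/2}$, then with $t=d^{-1/2}$ we would have
$$e\sum_z\kappa_z^{1+t}\le e(d+1)e^{-d^{1/4}/2}\le\tfrac12 .$$
Lemma 10 would then give
$$|K|\le2e^{\sqrt d}\,\theta^{-2}e^{-\beta_*b}<e^{-(1-\epsilon)\beta_*b},$$
which is a contradiction. So $|K\cap D_{i,z}|\ge e^{-q}$ for some $z$.

This $z$ is not in $X_B$, by the definition of $K$. It is not an image of $x_i$, by Lemma 9. For $y\in K\cap D_{i,z}$ and $z'\in X_B$,
$$|y-z|^2<|y-x_i|^2+2b\le|y-z'|^2 .$$
Hence $K\cap D_{i,z}\subset\hat K_i(0)\cap K(z,X_B;0)$. Both of these cells have volume at most $\theta^{-2}$ by (7), so $i$ is a twin. This proves (10).

*Step 3: twins and crowded centers are rare.* Let $E$ be the event that at least $\theta N$ indices are crowded, or that some nonempty $B$ has at least $\theta N$ twins.

In the second case, choose a partner $j(i)$ for each twin and color the indices red or blue at random. For some coloring, the set $I$ of red twins with a blue partner has at least $\theta N/4$ elements. There are at most $3^N$ pairs $(B,I)$. Fix one, and condition on the centers outside $I$. Each $x_i$ with $i\in I$ must then fall in $\bigcup_{j\notin I}\Gamma(X_B,x_j)$. By (9), these events have probability at most $d^{-d/10}$ each, and they are conditionally independent.

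The crowded case is the same, with balls of radius one and $\omega_d\le d^{-d/10}$. Thus
$$\mathbb E\big[e^{d\sum_ic_i};E\big]\le2\cdot3^N\,e^{Nd\Lambda}\,d^{-Nd\theta/40}\le1 .$$

*Step 4: counting.* Outside $E$, the set $B$ of Lemma 9 has at most $5\theta N$ elements and fewer than $\theta N$ twins. For $i\notin B$, put $\hat c_i=0$ if $i$ is a twin and $\hat c_i=\epsilon\lfloor c_i/\epsilon\rfloor$ otherwise. Then
$$x_i\in G_{\hat c_i}(X_B)\ \text{ for all }i\notin B,\qquad\sum_ic_i\le\sum_{i\notin B}\hat c_i+N(\epsilon+6\theta\Lambda).$$
There are at most $(2+\Lambda/\epsilon)^N$ choices of $B$ and $(\hat c_i)$. For each fixed choice, condition on $X_B$ and apply (8) to the remaining centers, which are independent. We obtain
$$\mathbb E\big[e^{d\sum_ic_i};E^c\big]\le(2+\Lambda/\epsilon)^N\,e^{6Nd(\epsilon+\theta\Lambda)}.$$
Since $c_i\ge0$, and $\epsilon$ and $\theta$ are arbitrary, the proposition follows. ∎

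#### 2. Columnar tissues attain the bound

Fix $(v,s)$ with $\lambda:=s/(\sqrt2v)>1$. We place the centers in thin parallel layers, with spacing $L$, half-thickness $\delta$ and density $\rho$ per unit area:
$$L=\lambda^{d-1},\qquad\delta=\frac1{dL},\qquad\rho=\frac Lv.\tag{11}$$
The cells are then close to prisms of height $L$. Their cross section is smaller than an ideal gas cell by a linear factor $\lambda$, so their ratio of surface to volume is larger by the same factor. The layers occupy a fraction $2\delta/L=e^{-d\sigma(v,s)+o(d)}$ of space.

**Proposition 11.** *Let $\nu=\sum_\alpha\pi_\alpha\delta_{(v^\alpha,s^\alpha)}$ be a finitely supported probability measure with $s^\alpha>\sqrt2\,v^\alpha>0$ and mean volume one. There are a partition of $\mathbb T$ into slabs $\mathbb T_\alpha$ and a probability density $w/N$ on $\mathbb T$ with the following properties. Draw the centers independently from this density, call their law $\mathbb P_w$, and let $\alpha(i)$ be the slab that contains $x_i$.*

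*(a) $\mathbb P_w(\alpha(1)=\alpha)\to\pi_\alpha$ as $N\to\infty$.*

*(b) On $\mathbb T_\alpha$, the function $w$ takes a single nonzero value $w_\alpha$, and $\operatorname{Lim}d^{-1}\ln w_\alpha=\sigma(v^\alpha,s^\alpha)$.*

*(c) $\operatorname{Lim}\mathbb E_w\big[(V_1-v^{\alpha(1)})^2+(s_1-s^{\alpha(1)})^2\big]=0$.*

The proof is in Appendix B.

*Proof of Theorem 1.* For the lower bound, replace $\nu$ by its barycenters on a fine partition and increase the values of $s$ slightly. This gives a measure $\nu'$ as in Proposition 11, with $\operatorname{dist}(\nu',\nu)\le\epsilon/2$ and $\int\sigma\,\mathrm d\nu'\le\int\sigma\,\mathrm d\nu+\epsilon$. Take $d$ large and then $N$ large. By Proposition 11 and the law of large numbers, with $\mathbb P_w$-probability at least $1/2$,
$$\operatorname{dist}(\nu_N,\nu)\le\epsilon\qquad\text{and}\qquad\ln\frac{\mathrm d\mathbb P_w}{\mathrm d\mathbb P}=\sum_i\ln w(x_i)\le Nd\Big(\int\sigma\,\mathrm d\nu+2\epsilon\Big).$$
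Hence
$$\mathbb P(\operatorname{dist}(\nu_N,\nu)\le\epsilon)\ge\tfrac12\,e^{-Nd(\int\sigma\,\mathrm d\nu+2\epsilon)}.\tag{12}$$

For the upper bound, write $\sigma_+=\max(\sigma,0)$. Choose a Lipschitz function $\varphi$ with compact support in $(0,\infty)^2$, such that $0\le\varphi\le\sigma_+$ and $\varphi=\sigma$ on the support of $\nu$. Take $\Lambda=1+\max\varphi$. For large $d$ we have $c_i\ge\varphi(V_i,s_i)$. On the event $\operatorname{dist}(\nu_N,\nu)\le\epsilon$, therefore,
$$\sum_ic_i\ge N\Big(\int\sigma\,\mathrm d\nu-C\epsilon\Big),\tag{13}$$
with $C$ depending only on $\varphi$. Proposition 8 and Markov's inequality give the upper bound.

For the last assertion, note that a cell with $J_i>1+\eta$ and with $(V_i,s_i)$ close enough to the support of $\nu$ has $c_i\ge\varphi(V_i,s_i)+\frac12\ln(1+\eta)$. For small $\epsilon$, all but $\eta N/2$ cells are that close. If more than $\eta N$ cells have $J_i>1+\eta$, the right side of (13) thus improves by $N\eta\ln(1+\eta)/4$. We apply Proposition 8 again and compare with (12). ∎

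### D. The UNSAT/solid phase

Below $\sqrt2$ the obstruction is geometric.

**Lemma 12.** *For every configuration,*
$$\sum_is_i\ge(\sqrt2-o(1))\sum_{i:\,V_i\le d}V_i,$$
*where $o(1)$ depends only on $d$ and vanishes as $d\to\infty$.*

The proof follows the method of [14] and is given in Appendix C.

By the isoperimetric inequality, the cells with $V_i>d$ have total volume at most $d^{-1+2/d}\sum_is_i^2$. Hence every configuration with $H\le N$ has $N^{-1}\sum_is_i\ge\sqrt2-o(1)$. For $s_0\le\sqrt2$, Jensen's inequality then gives
$$H/N\ge\tfrac12(\sqrt2-s_0)^2-o(1).\tag{14}$$
This bound is trivially true when $H>N$, so it holds for all configurations.

*Proof of Corollary 4.* Apply Proposition 11 with $\nu=\delta_{(1,s)}$ and let $s$ decrease to $\max(s_0,\sqrt2)$. Together with (14), this gives the ground state energy. For $s_0\ge\sqrt2$, the argument leading to (12) gives the lower bound on $\mathbb P(H\le\epsilon N)$. If $k>0$, then $H\le\epsilon N$ implies $\operatorname{dist}(\nu_N,\delta_{(1,s_0)})=O(\sqrt\epsilon)$, and Theorem 1 gives the upper bound. ∎

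### E. The free energy and the average shape index

*Proof of Theorem 2.* The Gibbs variational principle gives
$$f_{N,d}\le\frac1N\mathbb E_wH+\frac Td\,\mathbb E_w\ln w(x_1).$$
By Proposition 11, the right side tends to $\int(h+T\sigma)\,\mathrm d\nu$. By continuity and (3), the upper limit of $f_{N,d}$ is at most $f$.

For $s_0\le\sqrt2$ the matching lower bound is (14), because $\nu=\delta_{(1,\sqrt2)}$ is admissible in (3).

Let now $s_0>\sqrt2$. We first show that the infimum in (3) does not decrease if we allow all $v>0$ and $s\ge0$, with $\sigma_+$ in place of $\sigma$. Given such a measure, put $v_*=s_0/\sqrt2>1$ and move each atom $(v,s)$ to
$$v'=\min\{v_*,\max(v,a)\},\qquad s'=\begin{cases}s_0&\text{if }v>v_*,\\ \max(s,\sqrt2\,v')&\text{if }v\le v_*.\end{cases}$$
The mean of $v'$ is at most one for $a=0$ and at least one for $a=1$. We choose $a\in[0,1]$ so that it equals one. The new atoms lie in $\mathcal C$, and none of $|v-1|$, $|s-s_0|$ and $\sigma_+$ has increased. This proves the assertion.

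Taking a supporting line of the convex envelope at $v=1$, we find $P$ such that
$$h(v,s)+T\sigma_+(v,s)+P(v-1)\ge f\qquad\text{for all }v>0,\ s\ge0.\tag{15}$$
Choose $\Lambda$ so large that $\frac12(s-s_0)^2-|P|(s+1)+T\Lambda\ge f$ for all $s\ge0$. Then every cell satisfies
$$h(V_i,s_i)+Tc_i+P(V_i-1)\ge f-s_0d^{-1/2}.$$
There are three cases to check.

- If $s_i<d^{-1/2}$, use (15) at $s=0$ and $h(v,s)\ge h(v,0)-s_0s$.
- If $s_i\ge d^{-1/2}$ and $\sigma_+(V_i,s_i)\le\Lambda$, use (15) and $c_i\ge\sigma_+(V_i,s_i)$.
- Otherwise $c_i=\Lambda$ and $V_i\le s_i$, and the choice of $\Lambda$ applies.

Since $\sum_i(V_i-1)=0$, summing over the cells gives
$$\mathbb E\,e^{-dH/T}\le e^{-Nd(f-s_0d^{-1/2})/T}\ \mathbb E\,e^{d\sum_ic_i}.$$
Proposition 8 completes the proof. ∎

*Proof of Corollary 3.* Put $s=\sqrt2u$, $s_0=\sqrt2(1+\Delta)$ and $\chi(u)=u-1-\ln u\ge0$. The bracket in (2) becomes
$$\phi_P(v,u)=\tfrac k2(v-1)^2+(u-1-\Delta)^2+2T\ln(u/v)+P(v-1),\qquad u\ge v>0 .$$
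We have $f\le\phi_P(1,1)=\Delta^2$, with equality exactly when $(1,1)$ minimizes $\phi_P$ for some $P$. Stationarity along $u=v$ forces $P=2\Delta$. Equality thus holds exactly when $\Delta\le\Delta_c$, where
$$\Delta_c=\inf_{u>v>0}\frac{\frac k2(v-1)^2+(u-1)^2+2T\ln(u/v)}{2(u-v)}.\tag{16}$$
We set $s_c=\sqrt2(1+\Delta_c)$. Clearly $\Delta_c\ge0$, and taking $v=1$ and $u\downarrow1$ shows that $\Delta_c\le T$.

The numerator in (16) minus $2T(u-v)$ equals
$$\tfrac k2(v-1)^2+(u-1)^2-2T\chi(u)+2T\chi(v).$$
If $u\le1$, then $\chi(u)\le\chi(v)$. If $u>1$, then $2\chi(u)\le(u-1)^2$. So this expression is nonnegative when $T\le1$, and then $\Delta_c=T$.

When $T>1$, the expression is negative for $v=1$ and $u$ slightly above one, so $\Delta_c<T$. The ratio in (16) is at least each of
$$\frac Tu,\qquad\frac{(u-1)^2}{2(u-v)},\qquad\frac Tu\ln\frac uv .$$
A minimizing sequence therefore stays in a compact subset of $\{u>v>0\}$. Its limit point is the second minimizer in (c).

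For $\Delta\ge T$, take $P=2T$. Then
$$\phi_{2T}=\tfrac k2(v-1)^2+2T\chi(v)+g(u),\qquad g(u)=(u-1-\Delta)^2+2T\ln u .$$
For $v\le u\le1$, this is at least
$$2T\chi(u)+g(u)=g(1)+(u-1)^2+2(1-u)(\Delta-T)\ge g(1).$$
For $u\ge1$, it is at least $g(u)$, and $\phi_P(1,u)=g(u)$ for every $P$. Hence $f=\min_{u\ge1}g(u)$. The minimum is at the larger root of $u^2-(1+\Delta)u+T$, which gives the value of $f$ in (b).

Finally, $f_{N,d}-s_0^2/2$ is concave in $s_0$, and its derivative is minus the Gibbs average of $N^{-1}\sum_is_i$. Hence $\bar s=s_0-\partial f/\partial s_0$ wherever $f$ is differentiable. ∎

## IV. Discussion and Conclusions

We have computed the leading order thermodynamics of the Voronoi model in infinite dimensions. As $T\to0$, the average shape index tends to $\max(s_0,\sqrt2)$. It follows the target in the liquid and has a plateau in the solid, much as in simulations [4]. The SAT/UNSAT picture of [1] therefore holds for the tessellation itself.

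The liquid differs from that of the CCSP in two ways. First, the replica solution of [1] describes clusters of solutions that shrink on approaching the rigidity transition. Here the entropy grows on approaching the transition, and reaches the ideal gas value at the threshold. Second, the entropy is analytic for $s_0>\sqrt2$. If the zero temperature liquid has a Gardner transition, it leaves no singularity at order $Nd$.

Several questions remain open.

- We have counted configurations of vanishing energy per cell. Exact solutions, corrections of order $o(Nd)$, elastic moduli and dynamics are not covered.
- Columnar tissues attain the entropy, but we have not shown that typical configurations are columnar.
- Theorem 1 does not cover populations in which some cells have $s<\sqrt2\,v$. The proof of Theorem 2 shows that they are not needed for the Hamiltonian (1).
- The appendix of [1] also proposes an energy that depends only on $S_i/V_i$. After rescaling, it coincides with (1) when all volumes equal one. Without a volume constraint it allows exponentially small cells at no energy cost, and this case needs a separate analysis.

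## Appendix A: The choice of the background

We prove Lemma 9. Let $B'$ and $B''$ be independent random sets, each containing every index independently with probability $\theta$. Let $K_i'$ be the cell of $x_i$ in the periodic configuration indexed by $B'\cup\{i\}$.

The cell $K_i'$ is independent of the event $i\in B'$, and $\sum_{i\in B'}|K_i'|\le N$. Hence $\sum_i|K'_i|$ has mean at most $N/\theta$. On average, at most $\theta N$ indices have $|K_i'|>\theta^{-2}$. We call these indices *large*.

Suppose that $i$ is neither crowded nor large. Then $K_i'$ is convex, contains $B(x_i,1/2)$ and has volume at most $\theta^{-2}$. It therefore lies in a ball $B(x_i,R)$, with $R$ depending only on $d$ and $\theta$. For large $N$, the images of $x_i$ contribute no facet, so $K_i'=K(x_i,X_{B'\setminus\{i\}};0)$.

For $y\in K_i'$, the centers counted by $n_i(y)$ lie within distance $\sqrt{R^2+2b}$ of $y$. For large $N$ they have distinct indices, all different from $i$. None of them belongs to $B''$ with probability $(1-\theta)^{n_i(y)}$.

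Let $I_i$ be the integral of $n_i\mathbf 1\{n_i>d\}$ over the points $y\in K_i'$ for which this happens. Given $B'$, the mean of $I_i$ is at most
$$\theta^{-2}\max_{n>d}n(1-\theta)^n\le\theta e^{-q}$$
for large $d$. So $I_i>e^{-q}$ with probability at most $\theta$.

Let $B$ consist of $B'$, $B''$, the crowded indices, the large indices, and the remaining indices with $I_i>e^{-q}$. Apart from the crowded indices, it has at most $4\theta N$ elements on average, and hence for some realization. It is nonempty, because all indices are large when $B'$ is empty.

For $i\notin B$ we have $\hat K_i(0)\subset K_i'$. Also, $\hat K_i(-b)$ meets no $D_{i,z}$ with $z\in X_{B''}$, so the integral in (7) is at most $I_i$. All the assertions follow. ∎

## Appendix B: The cells of a columnar tissue

We prove Proposition 11. Consider first one type $(v,s)$, with the parameters (11), and put $n=d-1$. Write points as $y=(y',t)\in\mathbb R^n\times\mathbb R$. Take a Poisson process of intensity $\rho/(2\delta)$ on the layers $\{|t-jL|\le\delta\}$, $j\in\mathbb Z$. Insert a center $x=(0,t_0)$ with $|t_0|\le\delta$, and let $K$ be its cell.

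We claim that, uniformly in $t_0$,
$$|K|\to v,\qquad S(K)/\Omega_d\to s\qquad\text{in }L^2\text{ as }d\to\infty.\tag{17}$$

*Convergence in probability.* The layer $j=0$ projects to a Poisson process of intensity $\rho$ in $\mathbb R^n$. Let $Q$ and $r$ be as in Lemma 7. Then $r$ is of order $\sqrt d$, and $n/(r\Omega_d)\to\lambda$.

For $|t|\le L$ and a point $z=(z',t_1)$ of this layer,
$$\Big|\,|y-z|^2-|y-x|^2-\big(|y'-z'|^2-|y'|^2\big)\Big|\le4L\delta+\delta^2\le5/d.\tag{18}$$
With probability tending to one, $B(0,r/3)\subset Q\subset B(0,5r)$, and each of the layers $j=\pm1$ has a center with $|z'|\le2r$. We work on this event.

By (18), the centers of the layer $j=0$ cut each slice with $|t|\le L$ down to a set between $(1-\kappa)Q$ and $(1+\kappa)Q$, where $\kappa=O(1/(dr^2))=O(d^{-2})$. For large $d$,
$$64r^2+(L/2-1+\delta)^2<(L/2+1-\delta)^2 .$$
So, among the points with $|y'|\le6r$, the other layers remove none with $|t|\le L/2-1$ and all with $|t|=L/2+1$. By convexity,
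$$(1-\kappa)Q\times[-\tfrac L2+1,\tfrac L2-1]\ \subset\ K\ \subset\ (1+\kappa)Q\times[-\tfrac L2-1,\tfrac L2+1].$$
Volume and surface are monotone on convex bodies. Lemma 7 thus gives, in probability,
$$|K|\sim L/\rho=v,\qquad S(K)\sim L\,S(Q)+2|Q|\sim\sqrt2\,vn/r\sim s\,\Omega_d .$$

*Moments.* Fix $m\ge1$. By Minkowski's inequality, the $L^m$ norm of $|K|$ is at most $\int\Pr(y\in K)^{1/m}\,\mathrm dy$. The point $y$ belongs to $K$ only if the open ball of center $y$ and radius $|y-x|$ contains no center.

For $|t|\le L$ and $|y'|\ge r$, Eq. (18) gives $\Pr(y\in K)\le\exp(-\frac12(|y'|/r)^n)$. The whole region $|t|\le L$ thus contributes at most $2v(1+2m)$.

For $|t|>L$, the ball contains the part of the nearest layer on which $|z'-y'|^2<|y'|^2+t^2/2$. Hence
$$\Pr(y\in K)\le\exp\big[-(|y'|/r)^n-(|t|/(\sqrt2r))^n\big],$$
and this region contributes $o(1)$. So every moment of $|K|$ stays bounded as $d\to\infty$.

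Let $\ell$ be the distance from $x$ to the nearest center. Then $S(K)\le2d|K|/\ell$ by Lemma 5, and $\Pr(\ell<ar)\le a^n$ for $a\le1$. So every moment of $S(K)/\Omega_d$ stays bounded as well. This proves (17).

*The finite torus.* Cut $\mathbb T$ into slabs orthogonal to the last axis, with volumes $N\pi_\alpha v^\alpha$. On the slab $\alpha$, take the layered intensity of type $(v^\alpha,s^\alpha)$, whose spatial mean is $1/v^\alpha$. Multiply by a constant to obtain a function $w$ of integral $N$. This constant tends to one as $N\to\infty$, which gives (a). Since $\rho/(2\delta)=dL^2/(2v)$, we also get (b).

Now let $N\to\infty$ at fixed $d$. On bounded neighborhoods of $x_1$, the other centers converge in total variation to the Poisson process of type $\alpha(1)$.

Suppose that $K_1$ reaches a distance $R$ from $x_1$, where necessarily $R\le\sqrt d\,N^{1/d}$. Then there is an empty ball of radius $R$ touching $x_1$. It contains one of $C_d$ balls of radius $R/2$, whose positions relative to $x_1$ are fixed. For large $R$, each of these has $w$-mass at least $a_dR^d$ on the torus, for some $a_d>0$. So this event has probability at most $C_de^{-a_dR^d/2}$, uniformly in $N$.

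The moments of $V_1$ and $S_1$ therefore converge to their Poisson values, and (17) gives (c). ∎

## Appendix C: The least average surface

We prove Lemma 12. The theorem of Milman and Neeman [15] states the following. Among the partitions of standard Gaussian space into $m$ sets of given positive measures $g_1,\dots,g_m$, the sum of the Gaussian perimeters is least for
$$\Sigma_j=\{Z\in\mathbb R^m:Z_j+a_j=M\},\qquad M=\max_l(Z_l+a_l),$$
where the $a_j$ are chosen to match the measures. The theorem requires dimension at least $m-1$, which we can arrange by adding dummy coordinates.

The inner normals of $\Sigma_j$ are $(e_j-e_l)/\sqrt2$. By the divergence theorem, its Gaussian perimeter is $\sqrt2\,\mathbb E[Z_j\mathbf 1_{\Sigma_j}]$. The sum of the perimeters is therefore $\sqrt2\sum_jg_j(\mathbb EM-a_j)$, and each term is nonnegative.

Since $\operatorname{Var}M\le1$, we have $\Pr(M\le\mathbb EM+2)\ge1/2$. Hence
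$$g_j\ge\tfrac12\Pr(Z_j>\mathbb EM-a_j+2).$$
So $g_j\le e^{-\tau}$ implies $\mathbb EM-a_j\ge(1-o(1))\sqrt{2\tau}$ as $\tau\to\infty$. Every finite partition therefore has
$$\text{sum of Gaussian perimeters}\ \ge\ (2-o(1))\sqrt\tau\sum_{j:\,g_j\le e^{-\tau}}g_j.\tag{19}$$
This extends to countable partitions, by merging all but finitely many of the sets.

Fix $\eta>0$ and put
$$\tau=\sqrt d,\qquad\bar r=(d/\omega_d)^{1/d},\qquad t=2(1+\eta)\,\tau\,\bar r^2/d^2 .$$
Let $g_i(y)=\Pr(y+\sqrt tZ\in K_i)$, with $Z$ standard Gaussian in $\mathbb R^d$. Apply (19) to the tessellation, with the Gaussian of center $y$ and variance $t$, and integrate over $y\in\mathbb T$. This gives
$$\sqrt t\sum_iS_i\ge(2-o(1))\sqrt\tau\sum_i\int_{\mathbb R^d}g_i\,\mathbf 1\{g_i\le e^{-\tau}\}.\tag{20}$$

Let $V_i\le d$, and let $W$ be uniform in the centered ball of volume $V_i$. Its radius $r_i$ is at most $\bar r$. The set $\{g_i>e^{-\tau}\}$ has volume at most $e^\tau V_i$. By Riesz's rearrangement inequality,
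$$\int g_i\,\mathbf 1\{g_i>e^{-\tau}\}\le V_i\,\Pr\big(|W+\sqrt tZ|\le e^{\tau/d}r_i\big).$$
Put $a=td/r_i^2\ge2(1+\eta)/\sqrt d$. Since $ad\to\infty$, we have $|W+\sqrt tZ|^2/r_i^2=1+a(1+o(1))$ in probability, uniformly in $r_i$. On the other hand, $e^{2\tau/d}=1+2/\sqrt d+O(1/d)$. So the last probability tends to zero.

The integral in (20) is thus at least $(1-o(1))V_i$ whenever $V_i\le d$. Finally,
$$2\sqrt{\tau/t}=\frac{\sqrt2\,\Omega_d\,d^{-1/d}}{\sqrt{1+\eta}},$$
and $\eta$ is arbitrary. ∎

## References

[1] P. Urbani, *A continuous constraint satisfaction problem for the rigidity transition in confluent tissues*, arXiv:2208.11730.

[2] D. Bi, J. H. Lopez, J. M. Schwarz and M. L. Manning, Nature Physics **11**, 1074 (2015).

[3] D. Bi, X. Yang, M. C. Marchetti and M. L. Manning, Phys. Rev. X **6**, 021011 (2016).

[4] M. Merkel and M. L. Manning, New J. Phys. **20**, 022002 (2018).

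[5] G. Parisi, P. Urbani and F. Zamponi, *Theory of Simple Glasses* (Cambridge University Press, 2020).

[6] P. J. Kamali and P. Urbani, arXiv:2306.06420.

[7] A. Montanari and E. Subag, arXiv:2306.13326.

[8] J. Kent-Dobias, arXiv:2409.12781.

[9] D. Dereudre, R. Drouilhet and H.-O. Georgii, Probab. Theory Relat. Fields **153**, 643 (2012).

[10] H.-O. Georgii and H. Zessin, Probab. Theory Relat. Fields **96**, 177 (1993).

[11] K. Alishahi and M. Sharifitabar, Adv. Appl. Probab. **40**, 919 (2008).

[12] J. Møller, Adv. Appl. Probab. **21**, 37 (1989).

[13] M. Irlbeck, Z. Kabluchko and T. Müller, arXiv:2506.02607.

[14] M. Novaga and L. Song, *Asymptotic isoperimetry for parallelohedra*, arXiv:2611.34898.

[15] E. Milman and J. Neeman, Ann. of Math. **195**, 89 (2022).

[16] B. Klartag, Geom. Funct. Anal. **16**, 1274 (2006).

[17] B. Klartag and E. Milman, J. Funct. Anal. **262**, 10 (2012).

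[18] G. Paouris, Geom. Funct. Anal. **16**, 1021 (2006).

[19] B. Klartag and J. Lehec, *Affirmative resolution of Bourgain's slicing problem using Guan's bound*, Geom. Funct. Anal. **35** (2025).

[20] K. L. Clarkson and P. W. Shor, Discrete Comput. Geom. **4**, 387 (1989).

[21] D. J. Kleitman and K. J. Winston, Discrete Math. **41**, 167 (1982).
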